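# A short proof of the Schiela–Ulbrich condition number estimates for constrained optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schiela and Ulbrich analyzed a factorized Schur complement preconditioner for distributed optimal control with control bounds or regularized state constraints. For elliptic and parabolic equations, its condition number grows at most like the square root of the critical parameter. For elliptic Dirichlet problems in which the constraint enters through a two-valued coefficient with a regular interface, it grows at most like the fourth root. We give a shorter proof of both results under the original hypotheses. Both constraint types are reduced to the equation $(A+\phi)v=\phi g$. Its energy inequality gives the square root, and the same inequality, followed by two integrations by parts, gives the fourth root.

**AMS MSC 2020:** 65F08, 49M05, 65J10

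**Keywords:** Schur complement, condition number, energy estimate, control constraints, state constraints

## 1 Introduction

Newton methods for optimal control problems with a partial differential equation and pointwise constraints lead to linear systems

$$\begin{pmatrix} M^*M & A^* \\ A & -CC^* \end{pmatrix}\begin{pmatrix}\delta y\\ \delta p\end{pmatrix}=\begin{pmatrix} r_1\\ r_2\end{pmatrix}. \tag{1}$$

Here $A$ is the differential operator, $C$ contains a Tychonov parameter $\alpha$, which may be small, and $M$ may contain a large penalty or barrier weight $b$. Schiela and Ulbrich [10, 11] apply conjugate gradients to the Schur complement of (1), with a factorized preconditioner $Q$. Their main result consists of the following bounds on the condition number $\kappa_Q$ for distributed control, together with a uniform bound in the unconstrained case.

| | elliptic or parabolic equation | elliptic Dirichlet problem, two-valued coefficient, regular interface |
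|---|---|---|
| control bounds | $c(1+\alpha^{-1/2})$ | $c(1+\alpha^{-1/4})$ |
| state constraints | $c(1+\Vert b\Vert_\infty^{1/2}\alpha^{-1/2})$ | $c(1+\Vert b\Vert_\infty^{1/4}\alpha^{-1/4})$ |

These are Propositions 5.2, 5.5, 6.5, 6.6 and Corollary 5.3 of the preprint [10], on which our numbering and comparisons are based. We prove all five statements in Theorem 6.1. The supplementary estimates of [10] for the elementary preconditioner $Q_0$ and for (in)active sets of small measure are not revisited.

In [10] the two columns have separate proofs. The first estimates quotients of quartic expressions, with exponentially weighted scalar products in the parabolic case. The second splits the solution of $(A+\phi)v=f$, where $\phi$ is the coefficient that $Q$ adds to $A$. It then derives a transmission problem with an interface source for the remainder and estimates that problem by absorption.

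We work instead with the right hand side $\phi g$. Testing the equation with its own solution then proves the first column at once. The resulting inequality also contains the powers of $\phi$ needed for the second column. The quartic quotients, the time weights, the splitting, the transmission problem and the absorption step all drop out.

For unconstrained problems, robust preconditioners of this type are due to Zulehner [12] and to Pearson and Wathen [8], who obtain $\kappa_Q\le2$. Pearson, Stoll and Wathen [7] proposed the version for penalized state constraints. Porcelli, Simoncini and Tani [9] bound the spectrum of discrete active set variants in terms of related matrices, and Pearson and Gondzio [6] treat interior point systems. We know of no proof of the fourth root bounds other than that of Schiela and Ulbrich.

Our tools are classical. We retain from [10] the elementary norm comparison and the duality between the two constraint types (Section 3), as well as the use of a multiplicative trace inequality. We prove the latter by the vector field argument found in Grisvard [2, Sec. 1.5.1]. Estimating a solution by its boundary values through an adjoint problem is the transposition method of Lions and Magenes [4]. The sequence of energy estimate, trace estimate and transposition in Section 5 was used by Agbanusi [1] for large coupling limits of the heat equation.

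## 2 The control problems and their preconditioner

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and $V$ a closed subspace of $H^1(\Omega)$. Conforming finite element spaces are allowed, except in Section 5. Let

$$a(y,z)=\int_\Omega \kappa\nabla y\cdot\nabla z+a_0\,yz\,dx$$

have bounded measurable coefficients, with $\kappa$ symmetric and uniformly positive definite and $a_0\ge0$.

**Assumption 2.1** (State equation). One of the following cases holds.

(i) *Elliptic case.* We have $G=\Omega$, $Y=P=V$ and $(Ay)(p)=a(y,p)$, and there is $\lambda>0$ with $a(v,v)\ge\lambda\|v\|_{H^1(\Omega)}^2$ on $V$.

(ii) *Parabolic case.* We have $G=(0,T)\times\Omega$, $P=L_2(0,T;V)$, $Y=\{y\in P: y_t\in P^*,\ y(0)=0\}$ and
$$(Ay)(p)=\int_0^T y_t(p)+a(y,p)\,dt.$$
The coefficients may depend on time, and the pivot space is the closure of $V$ in $L_2(\Omega)$. We put $\lambda:=1/T$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L_2(G)$, and add a subscript when integrating over another set. Functions in $L_2(G)$ act on $Y$ and $P$ through this scalar product.

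We use the standard solution theory [3, 5]. For $0\le\phi\in L_\infty(G)$, the operator $A+\phi:Y\to P^*$ is an isomorphism. In the parabolic case, $2y_t(y)=\frac{d}{dt}\|y(t)\|_\Omega^2$ for $y\in Y$. Moreover, for $f\in L_2(G)$, the equation $(A^*+\phi)p=f$ is the backward parabolic equation with $p(T)=0$.

The operators $M:Y\to H$ and $C^*:P\to U$ come from one of the following examples. In both, $\alpha>0$, $U=L_2(G)$, and $H$ is the closure of $\operatorname{ran}M$ in $L_2(G)$.

**Example 2.2** (Control bounds). For a measurable inactive set $\mathcal I\subset G$, let

$$My=y,\qquad C^*p=\alpha^{-1/2}\chi_{\mathcal I}\,p,\qquad \phi:=\alpha^{-1/2}\chi_{\mathcal I}.$$

The unconstrained problem corresponds to $\mathcal I=G$.

**Example 2.3** (Regularized state constraints). For a weight $0<b\in L_\infty(G)$, let

$$My=\sqrt b\,y,\qquad C^*p=\alpha^{-1/2}p,\qquad \phi:=\alpha^{-1/2}\sqrt b.$$

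For a quadratic penalty with parameter $\gamma$, the weight takes the values $1$ and $1+\gamma$.

Let $I:H\to U$ be the inclusion, which is the identity if $V\supset H_0^1(\Omega)$. In both examples $CIM$ is multiplication by $\phi$. We set

$$\phi_0:=\operatorname{ess\,inf}\phi,\qquad \phi_1:=\operatorname{ess\,sup}\phi.$$

Since $M$ has dense range, $M^*$ has an inverse $M^{-*}$ on $\operatorname{ran}M^*$. The Schur complement and the preconditioner of [10] are the quadratic forms

$$\|p\|_K^2:=\|M^{-*}A^*p\|^2+\|C^*p\|^2,\qquad \|p\|_Q^2:=\|M^{-*}(A+CIM)^*p\|^2$$

on $D_K:=\{p\in P:A^*p\in\operatorname{ran}M^*\}$. The condition number $\kappa_Q$ is the ratio of the supremum to the infimum of $\|p\|_K^2/\|p\|_Q^2$ over $D_K\setminus\{0\}$.

## 3 Reduction to a single equation

For $g\in L_2(G)$ consider

$$(L+\phi)v=\phi g,\qquad L\in\{A,A^*\}. \tag{2}$$

The two choices of $L$ coincide in the elliptic case.

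**Lemma 3.1.** *Suppose that $\|v\|\le\tau\|g\|$ whenever $v$ and $g$ satisfy (2). Then, in both examples,*

$$\kappa_Q\le 4+6\tau^2.$$

*Proof.* For $p\in D_K$ put $h:=M^{-*}A^*p$, $u:=C^*p$ and $g:=h+I^*u$. Then

$$\|p\|_K^2=\|h\|^2+\|u\|^2,\qquad \|p\|_Q^2=\|g\|^2,\qquad (A^*+\phi)p=M^*g.$$

We claim that $\|u\|\le\tau\|g\|$. In Example 2.3, the last equation multiplied by $\alpha^{-1/2}$ reads $(A^*+\phi)u=\phi g$, so the hypothesis applies directly. In Example 2.2 we have $u=\phi p$ and $M^*g=g$. Let $v$ solve $(A+\phi)v=\phi u$. Then

$$\|u\|^2=\langle\phi u,p\rangle=((A+\phi)v)(p)=\langle g,v\rangle\le\tau\|g\|\,\|u\|, \tag{3}$$

which proves the claim. Since $\|I^*\|\le1$, we obtain

$$\tfrac12\|g\|^2\le\|h\|^2+\|u\|^2\le2\|g\|^2+3\|u\|^2\le(2+3\tau^2)\|g\|^2.\qquad\square$$

## 4 An energy estimate for arbitrary active sets

**Lemma 4.1.** *Every solution of (2) satisfies*

$$\max\{\lambda,\phi_0\}\,\|v\|^2\le\phi_1\|g\|^2.$$

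*Proof.* Test $Lv=\phi(g-v)$ with $2v$ and use $2v(g-v)\le g^2-v^2$. In the elliptic case this gives

$$\lambda\|v\|_{H^1(\Omega)}^2+\int_\Omega\phi v^2\,dx\le\phi_1\|g\|^2, \tag{4}$$

which implies the assertion.

In the parabolic case we may assume $L=A$, after reversing time if necessary. The same test on $(0,t)$ gives

$$\|v(t)\|_\Omega^2+\int_0^t\!\!\int_\Omega\phi v^2\,dx\,ds\le\phi_1\|g\|^2.$$

Averaging over $t\in(0,T)$ bounds $\lambda\|v\|^2$, and taking $t=T$ bounds $\phi_0\|v\|^2$. $\square$

## 5 Refined estimates for regular interfaces

The fourth root bounds of [10] are stated under the following hypothesis, which is Assumption 6.1 there. Functions in $H_0^1(J_0)$ are extended by zero.

**Assumption 5.1.** We are in the elliptic case with $V=H_0^1(\Omega)$ and $\phi_1>0$. There are disjoint Lipschitz domains $J_0,J_1$ such that

$$\Omega=J_0\cup\Gamma\cup J_1,\qquad \Gamma=\Omega\cap\partial J_0=\Omega\cap\partial J_1,\qquad \phi=\phi_i\ \text{ on } J_i.$$

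There is a constant $c_1$ such that, for every $f\in L_2(J_0)$, the solution of

$$w\in H_0^1(J_0):\qquad a(w,z)=\langle f,z\rangle_{J_0}\quad\forall z\in H_0^1(J_0) \tag{5}$$

has a conormal derivative in $L_2(\Gamma)$ with

$$\|\partial_{\kappa\nu}w\|_\Gamma\le c_1\|f\|_{J_0}. \tag{6}$$

As usual, the conormal derivative is defined by Green's formula

$$a(w,z)=\langle f,z\rangle_{J_0}+\langle\partial_{\kappa\nu}w,z\rangle_\Gamma\qquad\forall z\in H_0^1(\Omega). \tag{7}$$

Fix a smooth vector field $X$ on $\overline{J_1}$ with $X\cdot n\ge1$ almost everywhere on $\partial J_1$, where $n$ is the outer normal of $J_1$. To construct it, take the outward vertical unit vector in each of finitely many Lipschitz graph charts, glue these by a partition of unity, and rescale. Put $c_2:=\|\operatorname{div}X\|_\infty+2\|X\|_\infty$.

**Lemma 5.2.** *Under Assumption 5.1, every solution of (2) satisfies*

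$$\|v\|_{J_1}^2\le\|g\|^2,\qquad \|v\|_{J_0}^2\le\Big(1+c_1^2c_2\sqrt{\phi_1/\lambda}\Big)\|g\|^2.$$

*Proof.* From (4) we read off $\|v\|_{J_1}\le\|g\|$ and $\|v\|_{H^1(\Omega)}\le\sqrt{\phi_1/\lambda}\,\|g\|$. The divergence theorem therefore yields

$$\|v\|_\Gamma^2\le\int_{J_1}\operatorname{div}(v^2X)\,dx\le c_2\|v\|_{J_1}\|v\|_{H^1(\Omega)}\le c_2\sqrt{\phi_1/\lambda}\,\|g\|^2. \tag{8}$$

To pass from $\Gamma$ to $J_0$, let $w\in H_0^1(J_0)$ solve

$$a(w,z)+\phi_0\langle w,z\rangle_{J_0}=\langle v,z\rangle_{J_0}\qquad\forall z\in H_0^1(J_0).$$

Thus (5) holds with $f:=v-\phi_0w$. Since $\langle f,w\rangle_{J_0}=a(w,w)\ge0$, we have

$$\|\phi_0w\|_{J_0}^2+\|f\|_{J_0}^2\le\|v\|_{J_0}^2. \tag{9}$$

Now evaluate $a(v,w)$ once by (2) and once by (7):

$$\langle g-v,\phi_0w\rangle_{J_0}=a(v,w)=\langle v-\phi_0w,v\rangle_{J_0}+\langle\partial_{\kappa\nu}w,v\rangle_\Gamma.$$

The terms $\langle v,\phi_0w\rangle_{J_0}$ cancel. By (6), (9) and the Cauchy–Schwarz inequality,

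$$\begin{aligned}
\|v\|_{J_0}^2&=\langle g,\phi_0w\rangle_{J_0}-\langle\partial_{\kappa\nu}w,v\rangle_\Gamma\\
&\le\|g\|\,\|\phi_0w\|_{J_0}+c_1\|v\|_\Gamma\|f\|_{J_0}
\le\big(\|g\|^2+c_1^2\|v\|_\Gamma^2\big)^{1/2}\|v\|_{J_0}.
\end{aligned}$$

Hence $\|v\|_{J_0}^2\le\|g\|^2+c_1^2\|v\|_\Gamma^2$, and (8) completes the proof. $\square$

**Remark 5.3.** Lemma 5.2 also implies both assertions of [10, Lemma 6.3], including the localization of the right hand side. Let $(A+\phi)p=f\in L_2(\Omega)$, and let $v$ solve (2) with $g=\phi p$. As in (3), $\|\phi p\|^2=\langle f,v\rangle$, so

$$\|\phi p\|\le\|f\|_{J_1}+(1+c\phi_1^{1/4})\|f\|_{J_0}.$$

If $\phi_0>0$, then $p$ itself solves (2) with $g=f/\phi$, so $\|p\|\le c(1+\phi_1^{1/4})\|f/\phi\|$.

In [10] the second estimate is deduced from the first, and reversing this order is what removes the splitting. For $\phi_0=0$ and fixed $f$, the energy of $p$ contains that of the Dirichlet solution on $J_0$. This part does not decay as $\phi_1\to\infty$ and has to be subtracted. In (2) with $\phi_0=0$ there is no source on $J_0$, and so nothing to subtract.

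## 6 Application to control and state constraints

**Theorem 6.1.** *Let Assumption 2.1 hold, and consider Example 2.2 or Example 2.3. Then*

$$\kappa_Q\le4+\frac{6\phi_1}{\max\{\lambda,\phi_0\}}. \tag{10}$$

*If Assumption 5.1 holds as well, then*

$$\kappa_Q\le16+6c_1^2c_2\sqrt{\phi_1/\lambda}. \tag{11}$$

*In particular, with $c$ depending only on $\lambda$, and $c'$ only on $\lambda,c_1,c_2$:*

*(i) For control bounds, $\kappa_Q\le c(1+\alpha^{-1/2})$. Under Assumption 5.1, $\kappa_Q\le c'(1+\alpha^{-1/4})$.*

*(ii) For regularized state constraints, $\kappa_Q\le c(1+\|b\|_\infty^{1/2}\alpha^{-1/2})$. Under Assumption 5.1, $\kappa_Q\le c'(1+\|b\|_\infty^{1/4}\alpha^{-1/4})$.*

*(iii) Without constraints, $\kappa_Q\le10$ for all $\alpha>0$.*

*Proof.* By Lemma 4.1, Lemma 3.1 applies with $\tau^2=\phi_1/\max\{\lambda,\phi_0\}$, which gives (10). Under Assumption 5.1, Lemma 5.2 allows $\tau^2=2+c_1^2c_2\sqrt{\phi_1/\lambda}$, which gives (11). Finally, $\phi_1\le\alpha^{-1/2}$ in (i), $\phi_1=\|b\|_\infty^{1/2}\alpha^{-1/2}$ in (ii), and $\phi_0=\phi_1$ in (iii). $\square$

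**Remark 6.2.** If $b\ge1$, as in penalty and barrier methods, then (10) also gives $\kappa_Q\le4+6\|b\|_\infty^{1/2}$ in Example 2.3. This bound is independent of $\alpha$ and, in the parabolic case, of $T$.

## 7 Conclusion and Outlook

The uniform, square root and fourth root bounds of Schiela and Ulbrich all follow from the energy inequality for $(A+\phi)v=\phi g$. The proof also explains the refined exponent. For $\|g\|=1$, the solution is $O(1)$ in $L_2(J_1)$ and $O(\phi_1^{1/2})$ in $H^1(\Omega)$. Its trace is bounded by the geometric mean of these two quantities, and under Assumption 5.1 the trace and the datum $g$ control the solution on $J_0$.

As in [10], the refined bound concerns the continuous elliptic problem, and it is uniform along a sequence of active sets as long as $c_1$ and $c_2$ stay bounded. Estimates (4) and (8) hold unchanged in conforming finite element spaces. A discrete version of the refined bound would therefore need a substitute only for the last step of Lemma 5.2.
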